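# On the Polynomial Equivalence of Evaluating a Smooth Strongly Convex Function and Modeling It Locally by a Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a linear program must be if its optimal value is to approximate a given nonlinear function. Let $f$ have a 1-Lipschitz gradient on the unit cube of $\mathbb R^n$, and suppose that a Boolean circuit of size $S$ evaluates it to $C\log(n/\epsilon)$ bits, where $C$ is an absolute constant. We show that $f+Cn^5\|x\|^2$ is within $\epsilon$ of the value of a linear program of size polynomial in $S$, which can be written down in polynomial time. The weight of the quadratic depends neither on $S$ nor on $\epsilon$.

It follows that, for strongly convex functions with data of polynomial bit size, on cubes where the Hessian varies by a small multiple of $n^{-5}$ times its least eigenvalue, polynomial-size piecewise linear models exist exactly when polynomial-size evaluation circuits do. In fixed dimension the equivalence holds on the whole cube, for every $C^2$ function with positive definite Hessian. In growing dimension the restriction on the Hessian cannot simply be dropped. The polynomials have high degree, so these are complexity results rather than practical methods.

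## 1 Introduction

A piecewise linear model allows a linear programming solver to take account of curvature. Byrd, Nocedal, Waltz and Wu [3] use such models in place of the quadratic subproblem of sequential quadratic programming. Because a direct approximation deteriorates as the dimension grows, they first replace the Lagrangian by a quadratic with a diagonal or limited memory Hessian, and then interpolate one variable at a time. This raises a basic question. Which nonlinear functions can be modeled accurately by a small linear program?

If the model is a maximum of affine functions, then a strongly convex function of $n$ variables requires on the order of $\epsilon^{-n/2}$ pieces, since each piece is accurate only on a set of diameter $O(\sqrt\epsilon)$. Auxiliary variables can do much better. Ben-Tal and Nemirovski [2] approximate the second-order cone by a linear program of size $O(n\log(1/\epsilon))$. Scheiderer [14] shows that every compact convex semialgebraic set with a Nash-smooth, positively curved boundary is second-order cone representable, which brings each such fixed set within the reach of [2]. These constructions depend on algebraic structure.

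Efficient evaluation alone is not enough for a small model. The matching polytope [13] and the semidefinite cone [5] are tractable, but have no small linear descriptions, the latter not even approximately. One response has been to subtract the value of a second linear program [6]; the recent paper [17] obtains such virtual formulations of polytopes from efficient optimization algorithms. A difference of two linear programs, however, cannot in general be minimized subject to constraints by linear programming.

We prove that for smooth functions, in any dimension, efficient evaluation is enough once a quadratic of polynomial weight is added (Theorem 2.1). No analytic, algebraic or separable structure is required. Near a point with a positive definite Hessian, a function supplies this quadratic itself. We draw the following conclusions.

- On cubes where the Hessian is positive definite and nearly constant, in the sense of Assumptions II below, models of polynomial size exist if and only if evaluation circuits of polynomial size do (Corollary 5.3). This assumes that the data have polynomial bit size.
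- In fixed dimension, a $C^2$ function with positive definite Hessian on a cube has models of size polynomial in $\log(1/\epsilon)$ if and only if it has evaluation circuits of polynomial size (Corollary 5.4).
- Some efficiently computable strongly convex functions have small models on small cubes, but need size $\exp(\Omega(n^{1/4}))$ on a cube of constant width (Theorem 5.5).
- Partially separable functions with bounded overlap, efficiently computable elements, and uniform bounds on curvature and smoothness have models of nearly linear size. These are valid on a trust region whose radius does not depend on $n$ (Theorem 6.1).

Several ingredients come from earlier work. We use local probability distributions as in Sherali and Adams [15], the folding device of [2] and of Kaibel and Pashkovich [8], and shifted grids as in Chan [4]. Hrubeš [7] relates Boolean circuits to linear programs that separate accepted from rejected inputs, with a margin that may be very small. The idea of encoding intermediate states so that errors do not grow with the depth of a computation appears in the no-signaling proofs of Kalai, Raz and Rothblum [10]. Kalai and Raz [9] apply those proofs to linear programming through a quasi-polynomial reduction. To obtain polynomial size we use an encoding modeled on the chip formulation of searching with lies [16]. Our converse adapts a rounding idea of Rothvoss [12].

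Section 2 states the main theorem and outlines the construction. The linear program is defined in Section 3 and analyzed in Section 4. Section 5 proves the equivalence and examines its limits, Section 6 gives two applications, and Section 7 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $x^i$ for a component of $x$, and $t_\pm=\max\{\pm t,0\}$. Logarithms are in base 2. The letter $C$ denotes absolute constants, not always the same.

## 2 Outline of the Construction

Cubes have sides parallel to the axes. A *model* on a cube $Q$ is a function

$$\Gamma(x)=\min_w\{a^Tw:\ Ax+A'w\le a'\},\tag{2.1}$$

where the constraints include $x\in Q$. Its *size* is the total number of variables, constraints and nonzero coefficients. It is an *$\epsilon$-model* of $F$ if $|\Gamma-F|\le\epsilon$ on $Q$. Minimizing $\Gamma$ subject to any linear constraints is a linear program. Sums, positive multiples, maxima and affine substitutions of models are again models, formed by joining their constraints.

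A *$b$-bit evaluator* for $F$ on $Q$ is a Boolean circuit, with gates of at most two inputs, that maps each $x\in Q\cap2^{-b}\mathbb Z^n$ to a binary fixed point number within $2^{-b}$ of $F(x)$. Its size counts inputs, gates and outputs, and is therefore at least $nb$.

Put $\Lambda_n=4\cdot10^5n^5$.

**Assumptions I**

a) The function $f$ is differentiable on $[0,1]^n$, and $\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|$ there.

b) The rational numbers $\Lambda$ and $\epsilon$ satisfy $\Lambda\ge\Lambda_n$ and $0<\epsilon\le1/2$.

c) The function $f$ has a $b$-bit evaluator of size $S$, with $b\ge\log(\Lambda n/\epsilon)+3$.

**Theorem 2.1** *Under Assumptions I, the function $f+\Lambda\|x\|^2$ has an $\epsilon$-model on $[0,1]^n$ of size at most $S^C$. The model has rational coefficients and can be computed in polynomial time from the evaluator, $\Lambda$ and $\epsilon$.*

The variables of the linear program describe a fictitious random grid point $x$ with prescribed mean $y$. For a true random point, Taylor's theorem gives

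$$|\mathbb Ef(x)-f(y)|\le\tfrac12\mathbb E\|x-y\|^2.$$

We design polynomially many linear constraints that enforce this inequality with $\Lambda_n$ in place of $1/2$, up to a rounding error. The added quadratic then offsets anything that the linear program could gain by misrepresenting $f$.

There are two obstacles. The digits of $x$ are discontinuous, so a small variance does not make them nearly deterministic. We overcome this by using several shifted grids at every scale. In addition, if a circuit is encoded gate by gate, the probability of a wrong value may double at each gate, which would make $\Lambda$ exponential in $S$. We prevent this growth with short fingerprints of the computation.

## 3 The Piecewise Linear Model

Let $J$ be the least integer with $4^J\ge\Lambda n/\epsilon$, so that $b\ge2J+1$. Define

$$\phi(x)=4^Jf(2^{-J}x),\qquad\mathcal X=\{0,1,\dots,2^J\}^n.$$

The gradient of $\phi$ is 1-Lipschitz. It suffices to model $\phi+\Lambda\|x\|^2$ on $[0,2^J]^n$ with error $\Lambda n$.

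For $c\in\mathcal X$, the evaluator provides an integer $\hat\phi(c)$ within 1 of $\phi(c)$. Let $\hat g(c)$ be the vector of forward differences of $\hat\phi$ with unit step, using backward differences at the upper boundary. Each of its components is within 3 of the corresponding partial derivative. The approximate tangent plane

$$T_c(y)=\hat\phi(c)+\hat g(c)^T(y-c)$$

therefore satisfies

$$|\phi(y)-T_c(y)|\le1+3nr+\tfrac12nr^2\quad\text{if }\|y-c\|_\infty\le r.\tag{3.1}$$

### 3.1 Interpolation Points

Let $m=24n+1$. For $0\le k\le J$, $0\le p<m$ and real $u$, put

$$I_{k,p}(u)=\lfloor2^{-k}u-p/m\rfloor,\qquad r_{k,p}(u)=I_{k,p}(u)\bmod4.$$

We call $u$ *deep* for $(k,p)$ if its distance from $2^k(\mathbb Z+p/m)$ is at least $12\cdot2^k/m$. For given $k$ and $u$, this fails for at most 24 values of $p$. Hence:

$$\text{for each }v\in\mathcal X\text{ and each }k\text{, there is a }p\text{ for which all }v^i\text{ are deep.}\tag{3.2}$$

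For $x\in\mathcal X$, let $c_{k,p}^i$ be the least nonnegative integer at which $I_{k,p}$ takes the value $I_{k,p}(x^i)$. Put $c_{J+1,p}=0$ and $\xi_{k,p}=x-c_{k,p}$. Then

$$c_{0,p}=x,\qquad0\le\xi^i_{k,p}<2^k\quad(0\le k\le J+1).$$

Consider a triple $(k,p,p')$ with $0\le k\le J$. Write $c=c_{k,p}$ and $c'=c_{k+1,p'}$, and define the integer quantities

$$\alpha=\hat\phi(c)-T_{c'}(c),\qquad\beta=\hat g(c)-\hat g(c'),\qquad\delta=c-c'.$$

For every $y$ we have

$$T_c(y)-T_{c'}(y)=\alpha+\beta^T(y-c).\tag{3.3}$$

By (3.1) and the Lipschitz condition,

$$|\delta^i|\le2^{k+1},\qquad|\alpha|\le10n4^k,\qquad|\beta^i|\le6+\sqrt n\,2^{k+1}\le8n2^k.\tag{3.4}$$

An integer $Z$ with one of these bounds, say $|Z|\le M$, is stored in bits $Z_j$ as

$$Z=-M+\sum_j2^jZ_j,\qquad\text{where }\sum_j2^j\le4M.\tag{3.5}$$

Since $0\le x^i-c'^i<2^{k+1}$, the difference $I_{k,p}(x^i)-I_{k,p}(c'^i)$ is 0, 1 or 2. Thus $c$ can be computed from $c'$ and the residues $r_{k,p}(x^i)$. Using $2(n+1)$ copies of the evaluator, we obtain a circuit that takes these inputs and computes $c,\alpha,\beta,\delta$. We call it the *stage* $(k,p,p')$.

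We list the wires of a stage in the following order: the bits of $c'$, the $2n$ bits of the residues, and the gates in topological order. The number of stages and the size of each are polynomial in $S$. Let $\ell$ be the least integer such that no stage has more than $2^\ell$ wires.

Changes in the residues will be detected by the triangular waves

$$\tau_{k,p}(u)=2^k\left(\tfrac14-\operatorname{dist}(2^{-k}u-p/m,\mathbb Z)\right),\qquad1\le k\le J+2,$$

where $p$ is read modulo $m$. They have period $2^k$ and slopes $\pm1$, and they satisfy

$$\tau_{k-1,2p}=|\tau_{k,p}|-2^{k-3}.\tag{3.6}$$

**Lemma 3.1** *Let $0\le k\le J$ and $\sigma=2^{k+2}/m$. For every $p$ and every $\rho\in\{0,1,2,3\}$, one can compute two different waves $\tau',\tau''$ of period $2^{k+2}$ in this family such that:*

i) *if $r_{k,p}(u)\ne\rho$, then $\tau'(u)_-+\tau''(u)_-\ge\sigma$;*

ii) *if $r_{k,p}(u)=\rho$ and $u$ is deep for $(k,p)$, then $\tau'(u)\ge\sigma$ and $\tau''(u)\ge\sigma$.*

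**Proof.** Let $R=2^{k+2}$, and translate the line so that $r_{k,p}=\rho$ exactly on $[0,R/4)+R\mathbb Z$. The $m$ waves of period $R$ are translates of one another with spacing $\sigma$. Choose $\tau'$ with an ascending zero in $[\sigma,2\sigma]$, and $\tau''$ with a descending zero in $[R/4-2\sigma,R/4-\sigma]$. These waves differ, because the two zeros are less than $R/2$ apart.

Since $3\sigma\le R/8$, we have $\tau'\le-\sigma$ on $[-3R/8,0]$ and $\tau''\le-\sigma$ on $[R/4,5R/8]$. This proves i). A point as in ii) lies in $[3\sigma,R/4-3\sigma]$ modulo $R$, where both waves are at least $\sigma$. $\square$

### 3.2 Fingerprints

Let $\mathbb F$ be the field with 67 elements.

**Procedure 3.1: The Fingerprint $H_\omega(z)$**

Initial data: $z\in\mathbb F^{2^\ell}$ and a seed $\omega\in\mathbb F^{5\ell}$.

1. Create one token for each component of $z$, with that value and with height 0.
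2. For $j=1,\dots,5\ell$, do the following.
   - Arrange the tokens of each height in ordered pairs, by a fixed rule that ignores the values and the seed. At most one token of each height is left over, and it is carried forward unchanged.
   - Replace a pair of height $h$ and values $(a,a')$ by a token of height $h$ and value $a+\omega_ja'$, and a token of height $h+1$ and value $a'$.
   - Discard the tokens of height $\ell+1$.
3. Return the values of the remaining tokens.

The map $H_\omega$ is linear. Its output is short, as we now show.

**Lemma 3.2** *The fingerprint has at most $\ell+1$ components.*

**Proof.** Let $M_j(h)$ count the tokens of height at most $h$ after round $j$, with $M_j(-1)=0$. For $0\le h\le\ell$,

$$M_{j+1}(h)\le\tfrac12\big(M_j(h-1)+M_j(h)+1\big).$$

Induction on $j$ gives $M_j(h)\le h+1+2^{\ell+h}(3/4)^j$. For $h=\ell$ and $j=5\ell$, the last term equals $(243/256)^\ell<1$. $\square$

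A *route* starts at an initial token and moves, in each round, to a token produced from the current one. It ends after the last round, or when it moves to a token that is discarded. At most $2^{5\ell}$ routes start at a given token.

### 3.3 Variables and Constraints

A *register* is a named function from $\mathcal X$ to $\{0,1\}$ or to $\mathbb F$. The *bit registers* are the wires of the stages, the $k$ binary digits of each $\xi^i_{k,p}$, and a constant zero. The bits of $c_{k,p}$ and of $r_{k,p}(x^i)$ are the same registers in all stages in which they occur.

A *word* is a prefix of the wire list of a stage, or a prefix of the list of bits of some $c_{k,p}$. We apply Procedure 3.1 to a word after padding it with zeros. For every word, every token present after round $j$, and every choice of $\omega_1,\dots,\omega_j$, a *token register* holds the value of that token. It is shared by all seeds with these first $j$ entries. For $j=0$ the token registers are the bit registers themselves. Thus $H_\omega(w)$ is a tuple of registers.

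The following *rules* hold at every $x\in\mathcal X$.

- Each gate is the prescribed function of its inputs. The padding bit and the bits of $c_{J+1,p}$ are zero.
- Each token is obtained from its parents as in Procedure 3.1.
- The fingerprint of the empty word is zero. If the word $wz$ extends a word $w$ of length $t$ by one bit, then $H_\omega(wz)=H_\omega(w)+zH_\omega(e_{t+1})$, where $e_{t+1}$ is a coordinate vector.

A *window* is a set of registers of one of two kinds.

W1) For one seed, the fingerprints of at most three words, together with at most three bit registers.

W2) For one seed, one word and one route, the undiscarded tokens on the route, their partners, and the fingerprint of the word.

Each window has $O(\ell)$ registers, by Lemma 3.2, and there are $2^{O(\ell)}$ seeds and routes. Therefore the number of windows, and the number of assignments of values to each window, are polynomial in $S$.

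The linear program has the parameter $y\in[0,2^J]^n$ and four groups of constraints.

**C1) Local distributions.** Each window has a probability vector on its assignments. Assignments that violate a rule whose registers all lie in the window have probability zero. Any two windows have the same marginal distribution on their intersection.

These constraints define a probability $\mathbb P$ for each event that involves the registers of a single window. They also define an expectation $\langle\cdot\rangle$, term by term, for polynomials of degree at most two in the bit registers. We do not assume that a joint distribution of all registers exists.

**C2) Telescoping.** There are variables $\theta$ and $\theta_{k,p}$, standing for $\hat\phi(x)$ and $T_{c_{k,p}}(x)$. For every $p$ we require

$$\theta_{0,p}=\theta,\qquad\theta_{J+1,p}=T_0(y),\qquad\langle\xi_{J+1,p}\rangle=y.$$

For every stage $(k,p,p')$ we require

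$$\theta_{k,p}-\theta_{k+1,p'}=\langle\alpha+\beta^T\xi_{k,p}\rangle,\qquad\langle\xi_{k+1,p'}\rangle-\langle\xi_{k,p}\rangle=\langle\delta\rangle.$$

**C3) Folding.** For each coordinate $i$ there is a variable $s^i$, standing for $(x^i)^2$. On $[0,2^J]$ the wave $\tau_{J+2,p}$ has at most one corner, so it has the form $a\pm|u-u_p|$ with rational $a$ and $u_p$. By (3.6), each function in the chain

$$x^i-u_p,\quad\tau_{J+2,p}(x^i),\quad\tau_{J+1,2p}(x^i),\quad\dots,\quad\tau_{1,2^{J+1}p}(x^i)\tag{3.7}$$

arises from its predecessor $t$ as $t'=a\pm|t|$, for a constant $a$.

For each function $t$ in such a chain we introduce variables, denoted by $\langle t\rangle$, $\langle t^2\rangle$, $\langle t_+\rangle$ and $\langle t_-\rangle$. The last three are nonnegative. We abbreviate $\langle|t|\rangle=\langle t_+\rangle+\langle t_-\rangle$, and require

$$\langle t\rangle=\langle t_+\rangle-\langle t_-\rangle,\qquad\langle t'\rangle=a\pm\langle|t|\rangle,\qquad\langle t'^2\rangle=a^2\pm2a\langle|t|\rangle+\langle t^2\rangle.$$

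For the first function of the chain we require $\langle t\rangle=y^i-u_p$ and $\langle t^2\rangle=s^i-2u_py^i+u_p^2$. For the last we require $|\langle t\rangle|\le1/2$. Since $m$ is odd, every wave occurs in exactly one of the $m$ chains for coordinate $i$.

**C4) Detection.** For all $i,k,p,\rho$, with the notation of Lemma 3.1, we require

$$\sigma\,\mathbb P[r_{k,p}(x^i)\ne\rho]\le\langle\tau'(x^i)_-\rangle+\langle\tau''(x^i)_-\rangle.$$

The model is

$$\Gamma(y)=\min\Big\{\theta+\Lambda\sum_is^i:\ \text{C1–C4}\Big\}.\tag{3.8}$$

It has size polynomial in $S$, and all its constraints can be listed in polynomial time.

Each $x\in\mathcal X$ gives a feasible point with $y=x$: we use point masses in C1 and give every other variable the value for which it stands. Constraints C2 then follow from (3.3), and constraints C4 from Lemma 3.1. The objective value at this point is $\hat\phi(x)+\Lambda\|x\|^2$.

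## 4 Error Analysis

Throughout this section we fix a feasible point of (3.8) and a reference point $v\in\mathcal X$. A bar denotes the value of a function at $v$. A register, or a tuple of registers, is *wrong* if its value differs from its value at $v$, and *right* otherwise. We write $\mathbb E_\omega$ for the average over all seeds, and put

$$N(w)=\mathbb E_\omega\,\mathbb P[H_\omega(w)\text{ wrong}],\qquad\eta=2^{-\ell}/64.$$

The first lemma shows that local consistency is enough for a fingerprint to expose a wrong bit.

**Lemma 4.1** *If $z$ is a bit of the word $w$, then*

$$\mathbb E_\omega\,\mathbb P[z\text{ wrong},\ H_\omega(w)\text{ right}]\le\eta\,\mathbb P[z\text{ wrong}].\tag{4.1}$$

**Proof.** For a fixed seed, we read registers adaptively as follows. Read $z$, and stop if it is right. Otherwise follow a wrong token through Procedure 3.1, starting from $z$.

If the current token is unpaired in round $j$, move to its copy. If it is paired, read its partner, and let $(d,d')\ne(0,0)$ be the differences between the values of the pair and their values at $v$. If $d+\omega_jd'\ne0$, move to the new token of the same height. Otherwise $d'\ne0$, and we move to the higher token; call this a *promotion*. The run *fails* if the new token is discarded. If it is not, read it; by the rules, it is wrong. For given $(d,d')$, at most one value of $\omega_j$ causes a promotion.

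The registers read in a partial run, the next register to be read, and $H_\omega(w)$ all lie in one window of kind W2. By C1, the probability of a partial run is therefore the sum of the probabilities of its one-step continuations. Hence the complete runs form a true probability space for each seed. The same additivity holds when the event that $H_\omega(w)$ is right is adjoined to each run.

A run that starts with $z$ wrong and does not fail ends at a wrong component of $H_\omega(w)$. Summing over complete runs, we obtain

$$\mathbb P[z\text{ wrong},\ H_\omega(w)\text{ right}]\le\sum_{\text{failing runs}}\mathbb P[\text{run}].\tag{4.2}$$

Now draw a uniform seed, and then a run for that seed. Consider the part of the run up to and including the reading of the partner in round $j$. It involves only registers indexed by $\omega_1,\dots,\omega_{j-1}$, so by C1 its distribution depends on the seed only through these entries. Thus $\omega_j$ is uniform given this part of the run and the earlier entries, and a promotion in round $j$ has conditional probability at most $1/67$.

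Failure requires $\ell+1$ promotions. The average of the right side of (4.2) is therefore at most

$$\binom{5\ell}{\ell+1}67^{-\ell-1}\,\mathbb P[z\text{ wrong}]\le32^\ell\,64^{-\ell-1}\,\mathbb P[z\text{ wrong}],$$

which gives (4.1). $\square$

We can now pass through a whole stage while losing only a constant factor.

**Lemma 4.2** *For a stage $(k,p,p')$, let*

$$a=N(c_{k+1,p'})+2\sum_{i=1}^n\mathbb P[r_{k,p}(x^i)\text{ wrong}].$$

*Then each wire of the stage is wrong with probability at most $3a$, and $N(c_{k,p})\le2a$. Moreover, $N(c_{J+1,p})=0$ for all $p$.*

**Proof.** Let $z_1,z_2,\dots$ be the wires, let $w_t$ be the word formed by the first $t$ of them, and let $N_t=N(w_t)$. Each comparison of events below takes place in a window of kind W1.

For $i\le t$, Lemma 4.1 gives $\mathbb P[z_i\text{ wrong}]\le N_t+\eta\,\mathbb P[z_i\text{ wrong}]$. Hence

$$\mathbb P[z_i\text{ wrong}]\le2N_t\qquad(i\le t).\tag{4.3}$$

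If $H_\omega(w_t)$ and $z_{t+1}$ are right, then so is $H_\omega(w_{t+1})$. Therefore

$$N_0=0,\qquad N_{t+1}\le N_t+\mathbb P[z_{t+1}\text{ wrong}].\tag{4.4}$$

Applied to the constant bits of $c_{J+1,p}$, this proves the last assertion. Applied to the bits of the residues, it shows that $N_t\le a$ when $w_t$ consists of all the inputs of the stage.

Suppose that $z_{t+1}$ is a gate. If $H_\omega(w_{t+1})$ is wrong and $H_\omega(w_t)$ is right, then one of the at most two inputs of the gate is wrong. These inputs are bits of $w_t$. By (4.1) and (4.3),

$$N_{t+1}\le(1+4\eta)N_t.$$

There are at most $2^\ell$ gates, so the full wire list $w$ satisfies $N(w)\le e^{1/16}a\le1.1a$. The bound on the wires follows from (4.3).

Finally, let $u$ and $uz$ be consecutive prefixes of the bits of $c_{k,p}$. Then

$$\mathbb P[H_\omega(uz)\text{ wrong},H_\omega(w)\text{ right}]\le\mathbb P[H_\omega(u)\text{ wrong},H_\omega(w)\text{ right}]+\mathbb P[z\text{ wrong},H_\omega(w)\text{ right}].$$

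Since $z$ is a bit of $w$, the average of the last term is at most $2\eta N(w)$. Adding over at most $2^\ell$ prefixes yields $N(c_{k,p})\le(1+1/32)N(w)\le2a$. $\square$

Using (3.2), choose for each $k\le J$ a shift $p_k$ for which every $v^i$ is deep, and put $p_{J+1}=0$. These shifts depend on $v$. This is permitted because the linear program contains the constraints for all stages. Define

$$\pi_k=\sum_i\mathbb P[r_{k,p_k}(x^i)\text{ wrong}],\qquad D^i=s^i-2v^iy^i+(v^i)^2,\qquad D=\sum_iD^i.$$

The number $D$ stands for the mean of $\|x-v\|^2$. The next lemma shows that it controls all scales together. This is why $\Lambda_n$ does not depend on $\epsilon$.

**Lemma 4.3** *We have*

$$\sum_{k=0}^J4^k\pi_k\le\frac{m^3}{64}\Big(D+\frac n4\Big).\tag{4.5}$$

*In particular, $D+n/4\ge0$.*

**Proof.** Fix $i$. For a function $t$ in a chain (3.7), let

$$V(t)=\langle t^2\rangle-2\bar t\langle t\rangle+\bar t^{\,2}.$$

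If $t'=a\pm|t|$ is the next function, then C3 gives $V(t')=\langle t^2\rangle-2|\bar t|\langle|t|\rangle+\bar t^{\,2}$. Hence

$$V(t)-V(t')=4\bar t_+\langle t_-\rangle+4\bar t_-\langle t_+\rangle\ge4\bar t_+\langle t_-\rangle\ge0.$$

At the start of a chain $V=D^i$, and at its end $V\ge\bar t^{\,2}-|\bar t|\ge-1/4$. Summing along all $m$ chains, we obtain

$$\sum_{k=0}^J\sum_{p=0}^{m-1}4\,\tau_{k+2,p}(v^i)_+\,\langle\tau_{k+2,p}(x^i)_-\rangle\le m\big(D^i+\tfrac14\big).\tag{4.6}$$

For each $k$, retain only the two waves that Lemma 3.1 assigns to $p_k$ and $\rho=r_{k,p_k}(v^i)$. By part ii) of that lemma and by C4, they contribute at least

$$4\sigma^2\,\mathbb P[r_{k,p_k}(x^i)\text{ wrong}]=\frac{64\cdot4^k}{m^2}\,\mathbb P[r_{k,p_k}(x^i)\text{ wrong}].$$

Substituting in (4.6) and summing over $i$ proves (4.5). $\square$

These estimates yield the Taylor inequality announced in Section 2.

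**Lemma 4.4** *We have $|\theta-T_v(y)|\le\Lambda_n(D+n/4)$.*

**Proof.** Let a single subscript $k$ refer to the stage $(k,p_k,p_{k+1})$, and write $c_k=c_{k,p_k}$ and $\xi_k=\xi_{k,p_k}$. Let $a_k$ be the number in Lemma 4.2, and put $a_{J+1}=0$. That lemma gives $a_k\le2a_{k+1}+2\pi_k$. Multiplying by $4^k$ and summing, we find $\sum4^ka_k\le\frac12\sum4^ka_k+2\sum4^k\pi_k$. By Lemma 4.3,

$$\sum_{k=0}^J4^ka_k\le\frac{m^3}{16}\Big(D+\frac n4\Big).\tag{4.7}$$

From C2 and (3.3) we have

$$\theta=T_0(y)+\sum_{k=0}^J\langle\alpha_k+\beta_k^T\xi_k\rangle,\qquad T_v(y)=T_0(y)+\sum_{k=0}^J\big(\bar\alpha_k+\bar\beta_k^T(y-\bar c_k)\big),$$

and also

$$y-\bar c_k=\langle\xi_k\rangle+\sum_{l=k}^J\langle\delta_l-\bar\delta_l\rangle.$$

Subtracting and exchanging the order of summation gives

$$\theta-T_v(y)=\sum_{k=0}^J\Big(\langle\alpha_k-\bar\alpha_k\rangle+\langle(\beta_k-\bar\beta_k)^T\xi_k\rangle-\gamma_k^T\langle\delta_k-\bar\delta_k\rangle\Big),\tag{4.8}$$

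where $\gamma_k=\sum_{l\le k}\bar\beta_l=\hat g(v)-\hat g(\bar c_{k+1})$. Since $\|v-\bar c_{k+1}\|_\infty<2^{k+1}$, we have $|\gamma_k^i|\le8n2^k$, as in (3.4).

Let $Z$ be an output of stage $k$, stored as in (3.5). Each of its bits is wrong with probability at most $3a_k$. Expanding $Z$ and $\xi_k^i$ in bits, we get

$$|\langle Z-\bar Z\rangle|\le12Ma_k,\qquad|\langle(Z-\bar Z)\xi_k^i\rangle|\le12M2^ka_k.$$

By (3.4), the $k$-th term of (4.8) is at most

$$(120n+96n^2+192n^2)\,4^ka_k\le408n^2\,4^ka_k$$

in absolute value. The lemma follows from (4.7), because $m\le25n$ and $408\cdot25^3/16<4\cdot10^5$. $\square$

**Proof of Theorem 2.1.** Let $y\in[0,2^J]^n$. Round its coordinates at random to neighboring integers, so as to obtain $x\in\mathcal X$ with mean $y$ and $\mathbb E\|x-y\|^2\le n/4$. The average of the corresponding feasible points is feasible for $y$. Hence

$$\Gamma(y)\le\mathbb E\big[\hat\phi(x)+\Lambda\|x\|^2\big]\le\phi(y)+\Lambda\|y\|^2+1+\frac n8+\frac{\Lambda n}4.$$

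For the lower bound, take any feasible point, and choose $v\in\mathcal X$ with $\|y-v\|_\infty\le1/2$. Then $T_v(y)\ge\phi(y)-3n$ by (3.1), and

$$\sum_is^i=D+\|y\|^2-\|y-v\|^2\ge D+\|y\|^2-\frac n4.$$

Since $D+n/4\ge0$ and $\Lambda\ge\Lambda_n$, Lemma 4.4 gives $\theta\ge T_v(y)-\Lambda(D+n/4)$. The terms in $D$ cancel, and

$$\theta+\Lambda\sum_is^i\ge\phi(y)+\Lambda\|y\|^2-3n-\frac{\Lambda n}2.$$

Both errors are at most $\Lambda n$. Therefore $4^{-J}\Gamma(2^Jx)$ is the required $\epsilon$-model. $\square$

## 5 Modeling and Evaluation

We now consider functions that carry enough curvature of their own, so that nothing has to be added.

**Assumptions II**

a) The cube $Q\subset\mathbb R^n$ has dyadic rational vertices. The number $\mu>0$ and the symmetric matrix $B\succeq\mu I$ are rational. The total encoding length of $\mu$, $B$, a vertex of $Q$ and its side is $\lambda$.

b) The function $F$ is $C^2$ on $Q$, and $\|\nabla^2F(x)-B\|\le10^{-6}n^{-5}\mu$ for all $x\in Q$.

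Every $C^2$ function satisfies these assumptions on some cube around a point where its Hessian is positive definite. If the Hessian is $M$-Lipschitz, a side of order $\mu/(Mn^{11/2})$ is small enough.

**Theorem 5.1** *Suppose that Assumptions II hold and $0<\epsilon\le1/2$. From a $b$-bit evaluator for $F$ of size $S$, with $b\ge C(\lambda+\log(1/\epsilon))$, one can construct in polynomial time an $\epsilon$-model of $F$ on $Q$ of size at most $S^C$.*

**Proof.** Write $Q=x_0+\Delta[0,1]^n$ and $L=10^{-6}n^{-5}\mu$. The function

$$f(x)=\frac{F(x_0+\Delta x)-\frac12\Delta^2x^TBx}{L\Delta^2}$$

has a 1-Lipschitz gradient. An evaluator for it, of size polynomial in $S$, is obtained from the given one with a loss of $O(\lambda)$ bits. Since $L\Lambda_n=2\mu/5$,

$$F(x_0+\Delta x)=L\Delta^2\big(f(x)+\Lambda_n\|x\|^2\big)+\tfrac12\Delta^2x^T\big(B-\tfrac45\mu I\big)x.$$

Theorem 2.1 models the first term to accuracy $\epsilon/2$. Symmetric Gaussian elimination writes the second as a positive combination of $n$ squares of linear forms, with rational data of polynomial length. The square of one variable has models of size polynomial in the number of bits of accuracy, by Theorem 2.1 with $n=1$ and $f=0$. We model each of the $n$ weighted squares to accuracy $\epsilon/(2n)$ and add the results. $\square$

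The converse requires no smoothness, and it allows models with arbitrary real coefficients.

**Theorem 5.2** *Let $G$ be a positive integer, let $Q\subset[-G,G]^n$ be a cube, and let $F$ be $G$-Lipschitz with $|F|\le G$ on $Q$. If $F$ has a $2^{-b-1}$-model of size $N$, then it has a $b$-bit evaluator of size at most $(N+n+b+\log G)^C$.*

**Proof.** Let $\epsilon=2^{-b-1}$ and let $\Gamma$ be the model. Consider the polytope

$$K=\{(x',t):x'\in Q,\ \Gamma(x')\le t\le G+2\}$$

and the functions $\psi_x(x',t)=t+G\|x'-x\|_1$. For $x\in Q$, the minimum of $\psi_x$ on $K$ is within $\epsilon$ of $F(x)$.

Restrict the auxiliary variables of the model to a box large enough to contain a preimage of each vertex of $K$. This represents $K$ as an affine image of a polytope $P$ with $O(N+n)$ facets and dimension $d=O(N+n)$. By John's theorem, we can choose coordinates in which $P$ contains the unit ball and lies in the ball of radius $d$ about the origin. Then

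$$P=\{w:a_j^Tw\le1\text{ for all }j\},\qquad K=RP+r,$$

with $\|a_j\|\le1$ and $\|R\|,\|r\|=O(nG)$.

Replace the $a_j$, $R$ and $r$ by dyadic approximations with errors at most $\zeta\le1/(2d)$ in norm. Since $\max_ja_j^Tw\ge\|w\|/d$, this changes the gauge of $P$ by a factor between $1-d\zeta$ and $1+d\zeta$. The new image $K'$ is therefore within Hausdorff distance $O(d^2nG\zeta)$ of $K$.

The function $\psi_x$ is $(1+G\sqrt n)$-Lipschitz. We can thus choose $\zeta$ with $\log(1/\zeta)=O(b+\log(NnG))$ so that its minimum changes by at most $\epsilon/2$. The minimum over $K'$ is the value of a rational linear program of polynomial encoding length. A polynomial-time algorithm [11], with the rounded data fixed, gives a circuit of polynomial size that computes this value to within $\epsilon/2$. The total error is at most $2^{-b}$. $\square$

Theorems 5.1 and 5.2 together give the equivalence.

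**Corollary 5.3** *Consider a family of functions satisfying Assumptions II, with $\lambda$ polynomial in $n$ and with $|F|,\|\nabla F\|\le2^{\operatorname{poly}(n)}$ on $Q$. The family has $\epsilon$-models of size $\operatorname{poly}(n,\log(1/\epsilon))$ if and only if it has $b$-bit evaluators of size $\operatorname{poly}(n,b)$.*

In fixed dimension, the local models can be joined.

**Corollary 5.4** *Let $F$ be a fixed $C^2$ function on $[0,1]^n$ whose Hessian is positive definite at every point. Then $F$ has $\epsilon$-models on $[0,1]^n$ of size polynomial in $\log(1/\epsilon)$ if and only if it has $b$-bit evaluators of size polynomial in $b$.*

**Proof.** Necessity follows from Theorem 5.2. For sufficiency, use the uniform continuity of the Hessian to divide the cube into finitely many cubes $Q_j$, independent of $\epsilon$, on which Assumptions II hold. Let $\Gamma_j$ be the models given by Theorem 5.1, and put

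$$\Gamma(x)=\min\Big\{\sum_jt_j\Gamma_j(x_j):\ x=\sum_jt_jx_j,\ x_j\in Q_j,\ t\ge0,\ \sum_jt_j=1\Big\}.$$

Convexity of $F$ gives $\Gamma\ge F-\epsilon$, and the choice of a cube containing $x$ gives $\Gamma\le F+\epsilon$.

Homogenizing the $j$-th program with the variable $t_j$, as in Balas [1], expresses $\Gamma$ as a model whose size is proportional to the sum of the sizes. A block with $t_j=0$ contributes nothing to $x$, because $Q_j$ is bounded. It cannot lower the objective, because $\Gamma_j$ is finite on $Q_j$. $\square$

The number of cubes in this proof may be exponential in $n$. We show that no polynomial bound is possible in general, using the following result of Fawzi [5, Theorem 1]. Let $\mathcal D$ be the set of positive semidefinite $d\times d$ matrices of trace one. If a polytope lies between $\frac12(\mathcal D-I/d)$ and $\mathcal D-I/d$, then every polytope that projects onto it has at least $e^{c\sqrt d}$ facets, where $c>0$ is an absolute constant.

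**Theorem 5.5** *Let $n=d(d+1)/2$ and $\zeta=1/(2d^2)$. On the cube of symmetric $d\times d$ matrices with entries in $[-1,1]$, define*

$$F(X)=\operatorname{tr}\big(\sqrt{X^2+\zeta^2I}-X\big)+\frac1{2d}\operatorname{tr}X^2.$$

*This function can be evaluated in polynomial time, satisfies $\nabla^2F\succeq I/d$, and has derivatives of order at most three bounded by a polynomial in $d$. Every $1/(2d)$-model of $F$ on the cube has size $\exp(\Omega(n^{1/4}))$.*

**Proof.** The first term is the sum of the positive convex function $\sqrt{t^2+\zeta^2}-t$ over the eigenvalues of $X$. It is therefore convex, which gives the bound on the Hessian, and it can be evaluated in polynomial time by approximating the eigenvalues. The scalar function is analytic for $|\operatorname{Im}t|<\zeta$. The derivative bounds follow by differentiating Cauchy's formula on a contour at distance $\zeta/2$ from $[-d,d]$, where the resolvent has norm at most $2/\zeta$.

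Let $\Gamma$ be a $1/(2d)$-model of size $N$, and put

$$P=\{X:\operatorname{tr}X=1,\ \Gamma(X)\le3/(2d)\}.$$

On $\mathcal D$ we have $F\le d\zeta+1/(2d)=1/d$, so $\mathcal D\subset P$. On $P$ we have $F\le2/d$. A negative eigenvalue $t$ contributes at least $2|t|$ to $F$, so every $X\in P$ satisfies $\frac12(X+I/d)\in\mathcal D$. Hence

$$\tfrac12(\mathcal D-I/d)\subset\tfrac12(P-I/d)\subset\mathcal D-I/d.$$

As in Theorem 5.2, the middle set is the image of a polytope with $O(N+n)$ facets. Fawzi's bound completes the proof. $\square$

## 6 Applications to Nonlinear Programming

### 6.1 Partially Separable Functions

The dimension enters Theorem 2.1 only through the number of variables of the function being modeled. For a sum of small elements, this gives a model of nearly linear size that includes the full Hessian and all higher order terms. The elements need not be convex. We place the current iterate at the origin.

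**Theorem 6.1** *Let $F(x)=\sum_ef_e(x^{I_e})$ on $[-1,1]^n$, where $1\le|I_e|\le d$ and each variable belongs to at most $d$ of the sets $I_e$. Suppose that $\nabla^2F(0)\succeq I$. Suppose also that each $f_e$ has an $M$-Lipschitz Hessian of norm at most $M$, and $b$-bit evaluators of size at most $(2b)^\gamma$ for all $b$. Then there is a $\Delta>0$, depending only on $d$ and $M$, such that for $0<\epsilon\le1/2$ the function $F$ has an $\epsilon$-model on $[-\Delta,\Delta]^n$ of size $n\operatorname{poly}(\log(n/\epsilon))$. The polynomial depends only on $d$, $M$ and $\gamma$.*

**Proof.** Let $\mu=1/(4d)$. Choose a dyadic $\Delta\le1$ and rational symmetric matrices $B_e$, of encoding length bounded in terms of $d$ and $M$, such that $\|\nabla^2f_e-B_e\|\le10^{-6}d^{-5}\mu$ on the cube. Each function

$$f_e(u)-\tfrac12u^T(B_e-\mu I)u$$

then satisfies Assumptions II with $B=\mu I$. There are at most $dn$ such functions, and we model each to accuracy $\epsilon/(3dn)$ by Theorem 5.1.

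What remains of $F$ is $\frac12x^TAx$, where $A$ is assembled from the blocks $B_e-\mu I$. This matrix has $O(n)$ nonzeros, and $\|A-\nabla^2F(0)\|\le2d\mu=1/2$. Thus $\frac12I\preceq A\preceq\kappa I$ with $\kappa=\lceil dM\rceil+1$.

Let $q$ be the Taylor polynomial of degree $K$ of $\sqrt{1-t}$ at zero. On $[0,1]$ we have $0\le q\le1$ and $|q(t)^2-(1-t)|\le2t^{K+1}$. For $z=q(I-A/\kappa)x$, it follows that

$$\big|x^TAx-\kappa\|z\|^2\big|\le2\kappa n\big(1-1/(2\kappa)\big)^{K+1}.$$

The right side is at most $\epsilon/3$ for some $K=O(\log(n/\epsilon))$. Horner's rule defines $z$ by linear equations with $O(nK)$ nonzeros. Finally, $|z^i|\le\sqrt n$, and we model each $(z^i)^2$ to accuracy $\epsilon/(3\kappa n)$. $\square$

### 6.2 Constrained Problems

Consider the possibly nonconvex problem

$$\min_xf(x)\quad\text{s.t.}\quad h^i(x)=0\ \ (i\in\mathcal E),\qquad h^i(x)\ge0\ \ (i\in\mathcal I),\tag{6.1}$$

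with $C^2$ data and $t\ge1$ constraints. Let $(x_*,\nu_*)$ be a KKT pair, let $\mathcal A=\mathcal E\cup\{i\in\mathcal I:\nu_*^i>0\}$, and define

$$L_\rho(x,\nu)=f(x)-\nu^Th(x)+\frac\rho2\sum_{i\in\mathcal A}h^i(x)^2.$$

We assume the strong second-order condition: $\nabla^2_{xx}L_0(x_*,\nu_*)$ is positive definite on the common null space of the gradients $\nabla h^i(x_*)$, $i\in\mathcal A$. Then there are rational $\rho,\mu>0$ with $\nabla^2_{xx}L_\rho(x_*,\nu_*)\succeq3\mu I$. We assume neither linear independence of the active gradients nor strict complementarity.

**Theorem 6.2** *In this setting, suppose that $f$ and the $h^i$ have $b$-bit evaluators of size polynomial in $b$ near $x_*$. There are a cube $Q$ with $x_*$ in its interior and a rational $\delta>0$, both independent of $\epsilon$, with the following property. Let $\nu_0$ be a fixed rational vector with $0\le\nu_*^i-\nu_0^i\le\delta$ for all $i$ and $\nu_0^i\ge0$ for $i\in\mathcal I$. Then*

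$$\Psi(x)=L_\rho(x,\nu_0)+\delta\sum_ih^i(x)_-$$

*has $\epsilon$-models on $Q$ of size polynomial in $\log(1/\epsilon)$. Every minimizer $x_\epsilon$ of such a model satisfies $\|x_\epsilon-x_*\|^2\le2\epsilon/\mu$. For all small $\epsilon$, the active set at $x_*$ is $\{i:|h^i(x_\epsilon)|\le\epsilon^{1/4}\}$.*

**Proof.** We have

$$\Psi(x)=\Big[L_\rho(x,\nu_0)-\frac\mu2\|x\|^2\Big]+\sum_i\max\Big\{\frac\mu{2t}\|x\|^2,\ \frac\mu{2t}\|x\|^2-\delta h^i(x)\Big\}.$$

If $Q$ and $\delta$ are small, every smooth function in this expression satisfies Assumptions II. Theorem 5.1 then provides the models.

We may also assume that $\nabla^2_{xx}L_\rho(x,\nu_*)\succeq2\mu I$ on $Q$. The function $\Psi(x)$ is the maximum of $L_\rho(x,\nu)$ over the box $\nu_0+[0,\delta]^t$, which contains $\nu_*$. Hence

$$\Psi(x)\ge L_\rho(x,\nu_*)\ge f(x_*)+\mu\|x-x_*\|^2\qquad(x\in Q).$$

Feasibility of $x_*$ and the signs of $\nu_0$ give $\Psi(x_*)\le f(x_*)$. Since $\Psi(x_\epsilon)\le\Psi(x_*)+2\epsilon$, the error bound follows. Active constraints are therefore $O(\sqrt\epsilon)$ at $x_\epsilon$, while inactive ones stay bounded away from zero. $\square$

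## 7 Final Remarks

We have shown that a smooth function with positive curvature needs no separable or quadratic structure in order to have a compact local piecewise linear model. Under Assumptions II, and up to a polynomial, the size of the best model is the cost of evaluating the function. As in [3], the placement of the interpolation points is essential. Here they lie on $24n+1$ shifted grids at every dyadic scale, and the linear program refers to them through their digits instead of listing them.

Three limitations remain. The exponent in Theorem 2.1 is large, and we make no claim of practical efficiency. We do not know the least weight that can replace $n^5$; Theorem 5.5 shows only that strong convexity with polynomially bounded derivatives is insufficient on a large cube. Finally, our results say nothing about unregularized models near a point where the Hessian is singular.
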